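# A One-Step Proof of Asymptotic Normality for OEUVRE

Claude

*Autonomous unpublished manuscript*

## Abstract

The OEUVRE estimator of Pardeshi, Wilder and Singh tracks the expected loss of an online learner's current model. Their main limit theorem states that its normalized error is asymptotically Gaussian. The published proof combines three supporting lemmas with the martingale central limit theorem for a random limiting variance. We give a direct proof from one Taylor expansion and a two-line fact about real sequences, using no martingale limit theorem. After a necessary correction to the printed normalization, the proof covers every weight schedule treated in the original, and our condition on the weights cannot be weakened. For the original schedules, the loss variance need not even converge. We also include short proofs of the consistency, rate and concentration results.

## 1 Introduction

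An online learner replaces its model after each observation, so an average of past test losses describes models that are no longer in use. OEUVRE [1] corrects for this by testing two consecutive models on each fresh sample. For stable learners, [1] establishes a variance bound, a central limit theorem (CLT) and concentration inequalities. The CLT, Theorem 7 of [1], is the deepest of these and takes up most of that paper's proofs. We treat it as the main theorem.

The difficulty is that the variance of the loss may converge to a random variable. The proof in [1] rescales the error into a martingale, builds a triangular array, and proves three lemmas about its growing variances. It then verifies Lindeberg's condition and invokes the martingale CLT with random limiting variance [2].

In this work, we normalize first and follow the normalized error $Z_t$ through a single update. In distribution, that update is close to

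$$Z\longmapsto \sqrt{1-\rho_t}\,Z+\sqrt{\rho_t}\,G,$$

where $G$ is an independent standard Gaussian. The number $\rho_t$ is deterministic, because the random variance cancels in the normalization. This map fixes the standard Gaussian law and contracts other laws toward it. Hence a suitable distance $d_t$ to that law satisfies

$$d_t\le\sqrt{1-\rho_t}\;d_{t-1}+o(\rho_t),$$

which forces $d_t\to0$. The proof consists of Appendices A.1 and A.4. Apart from Taylor's formula and basic properties of expectation, it needs only Lévy's continuity theorem.

## 2 Related Work

The estimator, its error decomposition, and the results reproved here are due to Pardeshi, Wilder and Singh [1]. We know of no other proof of their CLT. For gradients, the same update appears in STORM [3] and, with weights $1/t$, in ROOT-SGD [4]. The latter paper proves asymptotic normality of the optimization iterates.

Replacing one increment by a Gaussian inside a smooth test function is Lindeberg's method [5], which Lévy extended to martingales (see [2]). Proving normal limits by contraction in a smooth metric is also established; see Neininger and Rüschendorf [6], who use Zolotarev's metric, and Ott [7]. Close in spirit is Katriel's treatment of i.i.d. sums with a constant discount factor [8]. Recent work compares stochastic approximation with Ornstein–Uhlenbeck processes to obtain Wasserstein bounds [9, 10]. Our fact about sequences is a standard form of Chung's lemma [11].

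We claim none of these tools. Our contribution is to apply them to the self-normalized OEUVRE error, where they replace both the martingale CLT and the three lemmas. Our rate proof condenses the induction in [1], and our concentration proof is the usual exponential supermartingale argument [12].

## 3 Problem Setup

Let $z_1,z_2,\dots$ be i.i.d. with law $\mathcal D$, and let $\mathcal F_t=\sigma(z_1,\dots,z_t)$. The loss function $\ell_t(\cdot)$ of the model at time $t$ is determined by $z_1,\dots,z_{t-1}$. Write

$$\mu_t=\int\ell_t\,d\mathcal D,\qquad \Delta_t=\ell_t-\mu_t,\qquad s_t=\|\Delta_t\|_{L^2(\mathcal D)},$$

so that $s_t^2=\operatorname{Var}(\ell_t(z_t)\mid\mathcal F_{t-1})$. As in [1], we assume deterministic bounds $b>0$ and $\sigma_t\ge0$ with

$$s_t\le b\quad(t\ge1),\qquad \|\Delta_t-\Delta_{t-1}\|_{L^2(\mathcal D)}\le\sigma_t\quad(t\ge2).\tag{1}$$

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over the whole data sequence. All $O(\cdot)$ and $o(\cdot)$ terms are deterministic.

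### 3.1 The OEUVRE Estimator

Fix deterministic weights $\gamma_t\in[0,1]$ with $\gamma_1=1$. By convention, $\sigma_1$ and all numerical quantities indexed by $0$ vanish. The estimator and its error are

$$L_t=\ell_t(z_t)+(1-\gamma_t)\,[L_{t-1}-\ell_{t-1}(z_t)],\qquad M_t=L_t-\mu_t.$$

The centered update and its conditional variance are

$$\xi_t=\gamma_t\Delta_t(z_t)+(1-\gamma_t)(\Delta_t-\Delta_{t-1})(z_t),\qquad q_t=\mathbb E[\xi_t^2\mid\mathcal F_{t-1}].\tag{2}$$

We use three sums with the same discount:

$$\begin{aligned}
V_t&=(1-\gamma_t)^2V_{t-1}+q_t,\\
V_t^\uparrow&=(1-\gamma_t)^2V_{t-1}^\uparrow+\big(\gamma_tb+(1-\gamma_t)\sigma_t\big)^2,\\
W_t&=(1-\gamma_t)^2W_{t-1}+\gamma_t^2.
\end{aligned}\tag{3}$$

The accumulated variance $V_t$ is $\mathcal F_{t-1}$-measurable. The other two sums are deterministic and positive.

**Proposition 1.** *For every $t\ge1$,*

$$M_t=(1-\gamma_t)M_{t-1}+\xi_t,\qquad \mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad |\sqrt{q_t}-\gamma_ts_t|\le(1-\gamma_t)\sigma_t.$$

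*Consequently $\mathbb EM_t=0$, $\mathbb EM_t^2=\mathbb EV_t$ and $V_t\le V_t^\uparrow$.*

The proof is in Appendix A.1.

**Lemma 2** (Consistency; [1, Lemma 3]). *Suppose $\sigma_t\to0$ and each $\gamma_t$, $t\ge2$, minimizes $V_t^\uparrow$ given $V_{t-1}^\uparrow$. Then $\operatorname{Var}(M_t)\to0$ and $\gamma_t\to0$.*

The proof is in Appendix A.2. For rates, [1, Lemma 10] uses weights that are eventually positive and satisfy

$$1/\gamma_t-1/\gamma_{t-1}\le1\quad\text{for all large }t.\tag{4}$$

**Theorem 3** (Rates; [1, Theorem 4 and Lemma 10]). *If (4) holds and $\sigma_t=O(\gamma_t)$, then $\operatorname{Var}(M_t)\le V_t^\uparrow=O(\gamma_t)$.*

The proof is in Appendix A.3. If $\gamma_t$ has order $\max\{1/t,\sigma_t\}$, this is the rate stated in [1]. Some restriction such as (4) is needed, since $\gamma_t=\sigma_t=1/(4t)$ gives $V_t^\uparrow\ge b^2\prod_{j=2}^t(1-\gamma_j)^2\asymp t^{-1/2}$.

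## 4 Convergence of $(L_t)$

**The share of the newest sample.** The deterministic number

$$\rho_t=\gamma_t^2/W_t\in[0,1]$$

is the fraction of the variance that $z_t$ would contribute if the model never changed. We ask that no single sample keep a noticeable share:

$$\rho_t\to0\qquad\text{and}\qquad\sum_t\rho_t=\infty.\tag{5}$$

### 4.1 Asymptotic Convergence

**Theorem 4** (Main theorem; [1, Theorem 7]). *Assume that, for some constants $\nu>0$ and $\kappa<\infty$:*

- (i) *$s_t^2\in[\nu^2,b^2]$ for all $t$;*
- (ii) *$s_t^2$ converges in probability to a random variable $v^*$;*
- (iii) *$\mathbb E\xi_t^4\le\kappa\,(\mathbb E\xi_t^2)^2$ for all $t$;*
- (iv) *the weights are eventually positive, $\sigma_t/\gamma_t\to0$, and (5) holds.*

*Then $Z_t=M_t/\sqrt{V_t}$ converges in distribution to $\mathcal N(0,1)$.*

The proof is in Appendix A.4. We now compare this statement with the printed one.

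**Normalization.** The statement in [1] defines $V_t$ as $\sum_{i\le t}\operatorname{Var}(M_i\mid\mathcal F_{i-1})=\sum_{i\le t}q_i$, without discounting. That sum is at least $\nu^2$, so the printed ratio tends to zero whenever the estimator is consistent. The proof in [1] instead treats the martingale $M_t/\Gamma_t$, where $\Gamma_t=\prod_{j=2}^t(1-\gamma_j)$. Its self-normalized value is exactly our $Z_t$:

$$\frac{M_t/\Gamma_t}{\sqrt{\sum_{i\le t}\operatorname{Var}(M_i/\Gamma_i\mid\mathcal F_{i-1})}}=\frac{M_t}{\sqrt{V_t}}.$$

**Kurtosis.** Condition (iii) bounds the unconditional kurtosis of the centered update, which is how the proof in [1] uses it. Appendix B shows that the centering cannot be omitted.

**Weights.** Besides $\sigma_t/\gamma_t\to0$, the proof of [1, Lemma 11] uses

$$\text{condition (4)},\qquad\gamma_t\to0,\qquad\gamma_t/\gamma_{t-1}\to1.\tag{6}$$

These hold for $\gamma_t=1/t$, and whenever $\gamma_t=ct^{-\alpha}$ for large $t$ with $c>0$ and $0<\alpha<1$. The next result shows that stating the theorem with (5) loses nothing.

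**Proposition 5.**

- (a) *Condition (6) implies (5).*
- (b) *If (5) fails, then the conclusion of Theorem 4 fails for a constant learner satisfying (i)–(iii).*
- (c) *Under (6), Theorem 4 holds without assumption (ii).*

The proof is in Appendix A.5.

### 4.2 Fixed-time and Time-uniform Concentration Bounds

**Theorem 6** ([1, Theorem 8]). *Suppose $0\le\ell_t\le b$ for all $t$, and $\sup_z|\ell_t(z)-\ell_{t-1}(z)|\le\sigma_t$ for $t\ge2$. Fix any weights and any $T$, and put $p_t=\prod_{j=t+1}^T(1-\gamma_j)$. For all $\epsilon,c>0$,*

$$\mathbb P(|M_T|\ge\epsilon)\le2\exp\!\Big(-\frac{\epsilon^2}{2V_T^\uparrow}\Big),$$

$$\mathbb P\Big(\exists t\le T:\ p_t|M_t|\ge\sqrt{\frac{c}{2V_T^\uparrow}}\,\big(V_T^\uparrow+p_t^2V_t^\uparrow\big)\Big)\le2e^{-c}.$$

The proof is in Appendix A.6. When $\Gamma_T>0$, dividing by $p_t=\Gamma_T/\Gamma_t$ gives the boundary in [1].

## 5 Discussion

The random limit $v^*$ causes no trouble because the update of $Z_t$ involves only ratios of variances. Under (6), stability already keeps the loss variance nearly constant over the estimator's memory, which explains why (ii) can be dropped.

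Our argument still needs deterministic weights, since the contraction must be independent of the variable it acts on. Weights chosen from the data are not covered.

## A Deferred proofs

### A.1 Proof of Proposition 1

Substituting $\ell_j=\mu_j+\Delta_j$ in the definition of $L_t$ gives the recursion for $M_t$. Given $\mathcal F_{t-1}$, the functions $\Delta_t$ and $\Delta_{t-1}$ are fixed and centered, and $z_t$ has law $\mathcal D$. Thus $\xi_t$ has conditional mean zero. The triangle inequality in $L^2(\mathcal D)$, applied to (2), gives the bound on $\sqrt{q_t}$.

It follows that $\mathbb EM_t^2=(1-\gamma_t)^2\mathbb EM_{t-1}^2+\mathbb Eq_t$ and $q_t\le(\gamma_tb+(1-\gamma_t)\sigma_t)^2$. Induction gives the remaining claims. ∎

### A.2 Proof of Lemma 2

Comparing the minimizer with the weight $1$ gives $V_t^\uparrow\le b^2$. Comparing it with a fixed weight $\epsilon\in(0,1)$ gives

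$$V_t^\uparrow\le(1-\epsilon)V_{t-1}^\uparrow+(\epsilon b+\sigma_t)^2.$$

Taking upper limits yields $\limsup V_t^\uparrow\le\epsilon b^2$, so $V_t^\uparrow\to0$. Both $\operatorname{Var}(M_t)$ and $\gamma_t^2b^2$ are at most $V_t^\uparrow$. ∎

### A.3 Proof of Theorem 3

For large $t$ we have $\sigma_t\le C\gamma_t$, and (4) says that $(1-\gamma_t)/\gamma_t\le1/\gamma_{t-1}$. Dividing (3) by $\gamma_t$ gives

$$\frac{V_t^\uparrow}{\gamma_t}\le(1-\gamma_t)\frac{V_{t-1}^\uparrow}{\gamma_{t-1}}+\gamma_t(b+C)^2\le\max\Big\{\frac{V_{t-1}^\uparrow}{\gamma_{t-1}},\,(b+C)^2\Big\}.$$

Hence $V_t^\uparrow/\gamma_t$ stays bounded. ∎

### A.4 Proof of Theorem 4

**Lemma 7.** *Let $x_t\ge0$ and $a_t\in[0,1]$ be real numbers with $\sum a_t=\infty$. If $x_t\le(1-a_t)x_{t-1}+o(a_t)$, then $x_t\to0$.*

*Proof.* For each $\epsilon>0$, eventually $(x_t-\epsilon)^+\le e^{-a_t}(x_{t-1}-\epsilon)^+$. Iterating gives $\limsup x_t\le\epsilon$. ∎

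*Proof of Theorem 4.* By (i) and (3), $V_t>0$ for all $t$, so $Z_t$ is well defined. From here on, $t$ is large.

**Step 1: the random variance cancels.** Put $u_t=q_t/\gamma_t^2$ and $U_t=V_t/W_t$. Proposition 1 gives $|\sqrt{u_t}-s_t|\le\sigma_t/\gamma_t$. So $u_t$ is uniformly bounded and $\|u_t-s_t^2\|_\infty\to0$. By (ii) and bounded convergence, $\|u_t-v^*\|_2\to0$.

Dividing the first line of (3) by $W_t$ gives

$$U_t=(1-\rho_t)U_{t-1}+\rho_tu_t.\tag{7}$$

Since $s_t^2\ge\nu^2$, we obtain

$$\begin{aligned}
\|U_t-v^*\|_2&\le(1-\rho_t)\|U_{t-1}-v^*\|_2+\rho_t\|u_t-v^*\|_2,\\
\|(\nu^2-U_t)^+\|_\infty&\le(1-\rho_t)\|(\nu^2-U_{t-1})^+\|_\infty+\rho_t\|u_t-s_t^2\|_\infty.
\end{aligned}$$

By Lemma 7 both left-hand sides tend to zero. Therefore

$$\|U_t-u_t\|_2\to0,\qquad U_t\ge\nu^2/2\ \text{ almost surely for large }t.\tag{8}$$

Now let $D_t=\xi_t/\sqrt{V_t}$ and $R_t=q_t/V_t=\rho_tu_t/U_t$. Because $V_t$ is $\mathcal F_{t-1}$-measurable, Proposition 1 and (3) give

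$$Z_t=\sqrt{1-R_t}\,Z_{t-1}+D_t,\qquad\mathbb E[D_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[D_t^2\mid\mathcal F_{t-1}]=R_t.\tag{9}$$

We have $\mathbb EM_t^2=W_t\,\mathbb EU_t$, and (iii) gives $\mathbb E|\xi_t|^3\le(\mathbb E\xi_t^4)^{3/4}=O(\gamma_t^3)$. Together with (8), these yield

$$\|R_t-\rho_t\|_2=o(\rho_t),\qquad\|Z_t\|_2=O(1),\qquad\mathbb E|D_t|^3=O(\rho_t^{3/2}).\tag{10}$$

**Step 2: one update is nearly Gaussian.** Let $G$ be a standard Gaussian independent of the data. Let $\mathcal H$ be the set of $h\in C^3(\mathbb R)$ with $|h'|,|h''|,|h'''|\le1$. Fix $h\in\mathcal H$ and put $Y=\sqrt{1-\rho_t}\,Z_{t-1}$. The following estimates are uniform in $h$.

Using $|h'|\le1$, the inequality $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$, and Cauchy–Schwarz,

$$|\mathbb Eh(Z_t)-\mathbb Eh(Y+D_t)|\le\frac{\|R_t-\rho_t\|_2\,\|Z_{t-1}\|_2}{\sqrt{1-\rho_t}}=o(\rho_t).$$

Next, expand $h$ to second order at $Y$ and condition on $\mathcal F_{t-1}$. The linear terms vanish, so (9) and (10) give

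$$\begin{aligned}
|\mathbb Eh(Y+D_t)-\mathbb Eh(Y+\sqrt{\rho_t}\,G)|
&\le\tfrac12\mathbb E|R_t-\rho_t|+\tfrac16\big(\mathbb E|D_t|^3+\rho_t^{3/2}\,\mathbb E|G|^3\big)\\
&=o(\rho_t).
\end{aligned}$$

**Step 3: the Gaussian update contracts.** Define

$$d_t=\sup_{h\in\mathcal H}|\mathbb Eh(Z_t)-\mathbb Eh(G)|,$$

which is at most $\mathbb E|Z_t|+\mathbb E|G|<\infty$. Given $h\in\mathcal H$, let

$$g(x)=\mathbb Eh\big(\sqrt{1-\rho_t}\,x+\sqrt{\rho_t}\,G\big).$$

Differentiating under the expectation shows that $g/\sqrt{1-\rho_t}\in\mathcal H$. Also $\mathbb Eg(G)=\mathbb Eh(G)$, since independent centered Gaussians with variances $1-\rho_t$ and $\rho_t$ sum to a standard one. Hence

$$|\mathbb Eh(Y+\sqrt{\rho_t}\,G)-\mathbb Eh(G)|=|\mathbb Eg(Z_{t-1})-\mathbb Eg(G)|\le\sqrt{1-\rho_t}\;d_{t-1}.$$

Add the two errors from Step 2, take the supremum over $h$, and use $\sqrt{1-\rho_t}\le1-\rho_t/2$. This gives

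$$d_t\le(1-\rho_t/2)\,d_{t-1}+o(\rho_t),$$

so $d_t\to0$ by Lemma 7. For each $\theta$, the functions $\cos\theta x$ and $\sin\theta x$ are multiples of members of $\mathcal H$. The characteristic functions of $Z_t$ therefore converge pointwise to that of $G$, which by Lévy's continuity theorem is convergence in distribution. ∎

### A.5 Proof of Proposition 5

**(a)** The sequence $W_t$ is $V_t^\uparrow$ with $b=1$ and $\sigma_t=0$. So Appendix A.3 gives $W_t=O(\gamma_t)$, that is, $\gamma_t=O(\rho_t)$. Summing (4) gives $1/\gamma_t\le t+O(1)$, and therefore $\sum\rho_t=\infty$. By (3),

$$\frac1{\rho_t}=1+\Big(\frac{(1-\gamma_t)\gamma_{t-1}}{\gamma_t}\Big)^2\frac1{\rho_{t-1}}.$$

The squared factor tends to $1$. Thus $S=\liminf1/\rho_t$ satisfies $S=1+S$, which means $\rho_t\to0$.

**(b)** Take $\mathcal D$ uniform on $\{0,2\}$ and $\ell_t(z)=z$. Then (1) and (i)–(iii) hold with $b=\nu=\kappa=1$ and any $\sigma_t\ge0$. Here $V_t=W_t$ and

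$$Z_t=\sum_{i\le t}a_{t,i}(z_i-1),\qquad a_{t,i}=\Big(\rho_i\prod_{j=i+1}^t(1-\rho_j)\Big)^{1/2}.$$

The characteristic function $\prod_i\cos(a_{t,i}\theta)$ vanishes at $\theta=\pi/(2\max_ia_{t,i})$. If $Z_t$ is asymptotically standard Gaussian, these functions converge locally uniformly to $e^{-\theta^2/2}$, which has no zeros. Hence $\max_ia_{t,i}\to0$.

Taking $i=t$ gives $\rho_t\to0$. Since $\rho_1=1$, there is then a last index $i$ with $\rho_i=1$. For this $i$ we get $\prod_{j>i}(1-\rho_j)=0$ with every factor positive, so $\sum\rho_j=\infty$.

**(c)** Assumption (ii) served only to prove the first half of (8). By (1), (iv) and the proof of (a),

$$|s_t^2-s_{t-1}^2|\le2b\sigma_t=o(\gamma_t)=o(\rho_t).$$

Since $\|u_t-s_t^2\|_\infty\to0$, equation (7) gives

$$\|U_t-s_t^2\|_\infty\le(1-\rho_t)\|U_{t-1}-s_{t-1}^2\|_\infty+o(\rho_t).$$

By Lemma 7 the left-hand side tends to zero, so (8) holds without (ii). ∎

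### A.6 Proof of Theorem 6

We use two standard facts (see [12]).

- *Hoeffding's lemma:* a centered variable $X$ confined to an interval of length $2m$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2m^2/2}$ for all real $\theta$.
- *Ville's inequality:* a nonnegative supermartingale started at $1$ ever reaches $e^c$ with probability at most $e^{-c}$.

Put $m_t=\gamma_tb+(1-\gamma_t)\sigma_t$. Given $\mathcal F_{t-1}$, equation (2) confines $\xi_t$ to an interval of length $\gamma_tb+2(1-\gamma_t)\sigma_t\le2m_t$. Unrolling the recursions gives

$$p_tM_t=\sum_{i\le t}p_i\xi_i,\qquad p_t^2V_t^\uparrow=\sum_{i\le t}p_i^2m_i^2.$$

So for $\theta>0$ and either sign, $\exp(\pm\theta p_tM_t-\theta^2p_t^2V_t^\uparrow/2)$ is a supermartingale on $0\le t\le T$ started at $1$. Hence

$$\mathbb P\big(\exists t\le T:\ p_t|M_t|\ge c/\theta+\theta p_t^2V_t^\uparrow/2\big)\le2e^{-c}.$$

Choosing $\theta=\sqrt{2c/V_T^\uparrow}$ gives the time-uniform bound. Restricting it to $t=T$ with $c=\epsilon^2/(2V_T^\uparrow)$ gives the fixed-time bound. ∎

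## B Centering in the kurtosis condition

This example is not used in any proof above. It shows that (iii) cannot be replaced by bounded kurtosis of the raw update $\ell_t(z_t)-(1-\gamma_t)\ell_{t-1}(z_t)$.

Let $\mathcal D$ be uniform on $[0,1]$, and take $\gamma_t=1/t$ and $\tau_t=\log\log(t+2)$. Choose bounded, centered functions $e_0,e_1,\dots$ with unit $L^2(\mathcal D)$ norm and disjoint supports. With $k=\lfloor\tau_t\rfloor$, set

$$\Delta_t=\cos\big(\tfrac\pi2(\tau_t-k)\big)\,e_k+\sin\big(\tfrac\pi2(\tau_t-k)\big)\,e_{k+1}.$$

Then $s_t=1$, and (1) holds with $\sigma_t=\frac\pi2(\tau_t-\tau_{t-1})=o(1/t)$. So (i), (ii) and (iv) hold, and the deterministic sequence $V_t$ satisfies $V_t\sim1/t$ by (7) and Lemma 7.

Each $e_k$ is used at finitely many times, so the supports can be chosen small enough that $\sum_t\mathcal D(\Delta_t\ne0)<\infty$. By Borel–Cantelli, almost surely $\xi_t=0$ for all large $t$. Then $tM_t$ is eventually constant, and $Z_t\to0$.

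Finally, put $\ell_1=\Delta_1+A_1$ and $\ell_t=\Delta_t+A_t(1+z_1)$ for $t\ge2$. If the constants $A_t$ grow fast enough, these losses are nonnegative, and the raw update divided by $A_t$ converges uniformly to $1+z_1$. Its kurtosis is then bounded, although $Z_t$ is not asymptotically standard Gaussian.
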